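# Feature weighting and discrete selection in potential games: well-posedness implies convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the discrete replicator map increases the potential of every two-player potential game with nonnegative payoffs. The gain is at least one quarter of the payoff-weighted relative entropy of the step. This extends the discrete fundamental theorem of natural selection beyond common interests, with no assumption of weak selection. Consequently, feature weighting by any affine strategy of potential type converges for every step size that makes the update well defined. The restriction to two players is necessary: we construct a three-player potential game with positive payoffs and an attracting cycle.

**Keywords:** feature weighting, replicator dynamics, potential games, multiplicative weights.

## 1 Introduction, weighting problem, and theoretical results

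Ranking alternatives by several features requires a weight for each feature. Wissgott [15] proposed to obtain these weights from the data by letting the features compete under a replicator rule. Daniilidis, Domínguez Corella and Wissgott [4] proved convergence for one pair of strategy functions and left richer strategies for future work. Their theorem needs no bound on the step size beyond the one that makes the update well defined. Classical selection theory does not explain this, because their payoff matrix is not symmetric.

We show that the same holds for all two-player potential games, and that it fails for three players. The results are stated below and proved in Section 2. Section 3 contains examples, and Section 4 discusses the evolutionary interpretation and earlier work.

### 1.1 The weighting problem

Let $\Phi\in[0,1]^{n\times m}$, $m\ge2$, be a normalized data matrix with column means $\widetilde\Phi_j$. Let $\mathcal K^{m-1}$ be the standard simplex and $\mathcal K^{m-1}_+$ its relative interior. A *strategy* $\Delta:\mathcal K^{m-1}\to\mathbb R^m$ and a step size $h>0$ define the update

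$$\gamma_j^{k+1}=\frac{\gamma_j^k\,(1+h\Delta_j(\gamma^k))}{\sum_s\gamma_s^k\,(1+h\Delta_s(\gamma^k))}.\tag{1}$$

We call (1) *well posed* if, on the whole simplex, the numerators are nonnegative and the denominator is positive. A strategy is of *potential type* if $\Delta_j-\partial_j\Psi$ is independent of $j$ for some function $\Psi$. Constant terms can be homogenized on the simplex, so the affine strategies of potential type are

$$\Delta_j(\gamma)=(Q\gamma)_j+\langle\kappa,\gamma\rangle,\qquad Q=Q^\top,\quad\kappa\in\mathbb R^m,\tag{2}$$

with $\Psi(\gamma)=\frac12\gamma^\top Q\gamma$. The matrix $Q$ may record any symmetric relation between features.

**Example 1.** The strategy of [4] has $Q=-D$, where $D:=\operatorname{diag}(\widetilde\Phi_j+\frac12)$, and $\kappa=\frac2m\widetilde\Phi$.

**Lemma 1 (Well-posedness of the update).** *For the strategy (2), set $A_{js}:=hQ_{js}+1+h\kappa_s$. Then (1) is well posed if and only if $A$ has nonnegative entries and a positive diagonal. In that case $\mathcal K_+^{m-1}$ is invariant.*

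In Example 1 this is exactly the condition $h<h_0$ of [4].

### 1.2 Algorithm and convergence results

We work with two populations. A pair of matrices $A,B\in\mathbb R^{m\times m'}$ is a *potential game* [11] if

$$A_{ij}=P_{ij}+c_j,\qquad B_{ij}=P_{ij}+d_i\tag{3}$$

for some matrix $P$ and vectors $c,d$. For $z=(x,y)\in\mathcal K^{m-1}\times\mathcal K^{m'-1}$, the potential and the mean payoffs are

$$\Pi(z):=x^\top Py,\qquad a:=x^\top Ay,\qquad b:=x^\top By.$$

**Algorithm 1.** Given $z^0$, repeat the following simultaneous update $z\mapsto z^+$ as long as $a,b>0$:

$$x_i^+=\frac{x_i(Ay)_i}{a},\qquad y_j^+=\frac{y_j(B^\top x)_j}{b}.$$

The update (1) is the case $B=A^\top$, $x=y$. Multiplying $B$ by a positive number does not change the algorithm, so the results also apply to weighted potential games. We write $\mathrm{KL}(x'\|x):=\sum_ix_i'\log(x_i'/x_i)$.

**Theorem 1 (Growth of the potential).** *Let $(A,B)$ be a potential game with nonnegative entries. At every point with $a,b>0$,*

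$$\Pi(z^+)-\Pi(z)\ \ge\ \frac14\Big(a\,\mathrm{KL}(x^+\|x)+b\,\mathrm{KL}(y^+\|y)\Big).\tag{4}$$

The constant depends neither on the dimensions nor on the payoffs. Section 3 shows that it cannot exceed $1/2$.

**Theorem 2 (Convergence to an equilibrium).** *Let $(A,B)$ be as in Theorem 1. Let $(z^k)_{k\in\mathbb N}$ be generated by Algorithm 1, with mean payoffs satisfying $\limsup_k a_kb_k>0$, as is automatic for positive matrices.*

*(a) The sequence has finite length and converges to a fixed point.*

*(b) If every $z^k$ has positive coordinates, the limit is a Nash equilibrium.*

*(c) If $A,B$ are positive and no row or column of $P$ contains two equal entries, then for almost every $z^0$ the limit is a strict pure Nash equilibrium.*

Parts (a) and (b) do not require the equilibria to be isolated. For the weighting problem they give the following.

**Corollary 1 (Well-posedness implies convergence).** *Let $\Delta$ be of the form (2), and let (1) be well posed. Then every orbit converges, and $\Psi$ is nondecreasing along it. If $\gamma^0\in\mathcal K_+^{m-1}$, the limit satisfies*

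$$(Q\gamma^*)_j\le\gamma^{*\top}Q\gamma^*\qquad\forall j.\tag{5}$$

*In particular, it maximizes $\Psi$ whenever $\Psi$ is concave on the simplex.*

The limit in [4] depends only on the column means. Correlations can now be taken into account while keeping uniqueness and non-degeneracy.

**Corollary 2 (Non-degenerate weights from second moments).** *Let $\Sigma_{js}:=\frac1n\sum_i(\Phi_{ij}-\widetilde\Phi_j)(\Phi_{is}-\widetilde\Phi_s)$ and $0\le\lambda<8$. In Example 1, replace $Q$ by $-D-\frac\lambda m\Sigma$. Whenever (1) is well posed, all orbits in $\mathcal K_+^{m-1}$ converge to the same point $\gamma^*$, which is independent of $h$ and satisfies*

$$\gamma_j^*\ge\frac{8-\lambda}{24\,m}\qquad\forall j.$$

With more players, Algorithm 1 is defined in the same way: each player multiplies the probability of each action by its expected payoff and renormalizes. Such a game is a potential game if a single function of the action profile reproduces every unilateral payoff change.

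**Theorem 3 (An attracting cycle for three players).** *There is a symmetric three-player potential game, with seven actions per player and positive payoffs, in which the algorithm has an interior attracting orbit of period seven. The orbit attracts an open subset of $(\mathcal K^6)^3$ and persists under all sufficiently small perturbations of the payoffs. Likewise, there is a quadratic strategy of potential type for which (1) is well posed and has an attracting orbit of period seven.*

## 2 Proofs

### 2.1 Proof of Lemma 1

On the simplex, $1+h\Delta_j(\gamma)=(A\gamma)_j$. Under the stated condition, $(A\gamma)_j\ge A_{jj}\gamma_j$, which gives well-posedness and invariance. Conversely, well-posedness gives $A\gamma\ge0$ on $\mathcal K_+^{m-1}$, and hence at the vertices by continuity. The denominator at the $j$th vertex is $A_{jj}$. $\square$

### 2.2 Proof of Theorem 1

Zero coordinates of $x$ and $y$ remain zero and may be deleted. Adding $\varepsilon>0$ to all payoffs preserves $P$, and both sides of (4) are continuous as $\varepsilon\to0$. We may therefore assume that $x,y,A,B$ are positive. Set

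$$U_i:=\frac{(Ay)_i}a,\qquad V_j:=\frac{(B^\top x)_j}b,\qquad u_i:=U_i-1,\qquad v_j:=V_j-1,$$

so that $\sum_ix_iu_i=\sum_jy_jv_j=0$. For $U,V>0$ define

$$\varphi(U):=\frac{(U-1)^2}U,\qquad \Gamma(U,V):=\varphi(U)+\varphi(V)+(U-1)(V-1)=UV+\frac1U+\frac1V-3\ge0,$$

and put $\varphi_+:=\varphi\,\mathbf 1_{(1,\infty)}$ and $\varphi_-:=\varphi\,\mathbf 1_{(0,1)}$.

Step 1 writes the increment of $\Pi$ as a nonnegative gain minus an integral over the level sets of $c$ and $d$. Steps 2–5 show that this integral is at most three quarters of the gain. Step 6 compares the gain with the relative entropy.

**Step 1.** (*A decomposition of the increment*). Let

$$C_{ij}:=\min(A_{ij},B_{ij})=P_{ij}+\min(d_i,c_j),\qquad\omega_{ij}:=x_iy_jC_{ij}\ge0.$$

For $t\in\mathbb R$, put $S_t:=\{i:d_i>t\}$ and $T_t:=\{j:c_j>t\}$. Define the step functions of $t$

$$p:=\sum_{i\in S_t}x_i,\qquad q:=\sum_{j\in T_t}y_j,\qquad\delta:=\sum_{i\in S_t}x_iu_i,\qquad\eta:=\sum_{j\in T_t}y_jv_j.$$

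Both $\delta$ and $\eta$ vanish for large $|t|$. Set also

$$\ell_i:=\sum_jy_j(c_j-d_i)_+=\int_{d_i}^\infty q\,dt,\qquad \ell_j':=\sum_ix_i(d_i-c_j)_+=\int_{c_j}^\infty p\,dt.$$

Since $A_{ij}=C_{ij}+(c_j-d_i)_+$ and $B_{ij}=C_{ij}+(d_i-c_j)_+$, we have

$$a\,x_iU_i=x_i\ell_i+\sum_j\omega_{ij},\qquad b\,y_jV_j=y_j\ell_j'+\sum_i\omega_{ij}.\tag{6}$$

Bilinearity and (3) give

$$\Pi(z^+)-\Pi(z)=a\sum_ix_iu_i^2+b\sum_jy_jv_j^2+\sum_{i,j}x_iy_jP_{ij}u_iv_j.$$

For large $M$ we have $\min(d_i,c_j)=-M+\int_{-M}^\infty\mathbf 1_{S_t}(i)\mathbf 1_{T_t}(j)\,dt$. Hence the last sum equals $\sum_{i,j}\omega_{ij}u_iv_j-\int\delta\eta\,dt$. Writing $u_i^2=U_i\varphi(U_i)$ and $v_j^2=V_j\varphi(V_j)$, and using (6), we obtain

$$\Pi(z^+)-\Pi(z)=\mathcal E-\int_{\mathbb R}\delta\eta\,dt,\tag{7}$$

where

$$\mathcal E:=\sum_{i,j}\omega_{ij}\Gamma(U_i,V_j)+\sum_ix_i\ell_i\varphi(U_i)+\sum_jy_j\ell_j'\varphi(V_j).$$

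**Step 2.** (*Weights of mass at most one*). Let

$$L_+:=\{t:\delta>0,\ \eta>0\},\qquad L_-:=\{t:\delta<0,\ \eta<0\}.$$

If $L_+$ is nonempty, it has a least element $t_0$ by right continuity. Otherwise set $t_0:=+\infty$ and $S_{t_0}=T_{t_0}=\emptyset$. Define

$$(\alpha,\beta):=\begin{cases}\big(q/a,\ p/b\big),&t\ge t_0,\\ \big(q(1-p)/a,\ p(1-q)/b\big),&t<t_0,\end{cases}\qquad \beta_j:=\frac{p}{bV_j}\,\mathbf 1_{\{t\ge c_j\}}.$$

We claim that

$$\int\alpha\,dt\le1,\qquad\int\beta\,dt\le1,\qquad\int\beta_j\,dt\le1.\tag{8}$$

The last integral equals $\ell_j'/(bV_j)$, which is at most $1$ by (6).

For the first, let $I$ be the complement of $S_{t_0}$, and write $x(I):=\sum_{i\in I}x_i$. By the choice of $t_0$, the set $I$ is nonempty and $\sum_{i\in I}x_iu_i\le0$. Moreover, $x(I\setminus S_t)$ equals $1-p$ for $t<t_0$ and $x(I)$ for $t\ge t_0$. Therefore

$$a\,x(I)\int\alpha\,dt\le\int q\,x(I\setminus S_t)\,dt=\sum_{i\in I}x_i\ell_i\le a\sum_{i\in I}x_iU_i\le a\,x(I).$$

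The bound for $\beta$ follows by exchanging the players.

**Step 3.** (*An estimate for each level*). For $t\in L_+$, set $r:=(a\delta+b\eta)/(2ab)>0$ and

$$F_i:=\mathbf 1_{S_t}(i)\,\frac{2ru_i-r^2/\beta}{U_i},\qquad G_j:=\mathbf 1_{T_t}(j)\,\frac{2rv_j-r^2/\alpha}{V_j}.$$

Completing the square gives

$$F_i\le\beta\,\varphi_+(U_i),\qquad G_j\le\alpha\,\varphi_+(V_j)\qquad(t\in L_+).\tag{9}$$

For $t\in L_-$, set $F_i:=\alpha\varphi_-(U_i)$ and $G_j:=\beta\varphi_-(V_j)$. For all other $t$, set $F_i=G_j=0$. We claim that, for every $t$,

$$2\delta\eta\le\sum_iax_iU_iF_i+\sum_jby_jV_jG_j+\mathbf 1_{\{t<t_0\}}\Big(q\sum_{i\notin S_t}x_i\varphi_+(U_i)+p\sum_{j\notin T_t}y_j\varphi_+(V_j)\Big).\tag{10}$$

Outside $L_+\cup L_-$, the left side is nonpositive and the right side is nonnegative.

On $L_+$ we have $t\ge t_0$, so $ap/\beta=bq/\alpha=ab$. The right side then equals

$$2r(a\delta+b\eta)-2abr^2=\frac{(a\delta+b\eta)^2}{2ab}\ge2\delta\eta.$$

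On $L_-$ we start from $2\delta\eta\le\frac qp\delta^2+\frac pq\eta^2$. Since $0<-\delta=-\sum_{i\in S_t}x_iu_i=\sum_{i\notin S_t}x_iu_i$ and $\sum_ix_iU_i=1$, the Cauchy–Schwarz inequality gives

$$\delta^2\le p\sum_ix_iU_i\varphi_-(U_i),\qquad\delta^2\le\sum_{i\notin S_t}x_i\varphi_+(U_i).$$

By the definition of $\alpha$,

$$\frac qp\,\delta^2=\frac{a\alpha}p\,\delta^2+\mathbf 1_{\{t<t_0\}}\,q\,\delta^2.$$

Apply the first bound to the first term and the second bound to the second term. The same argument for $\frac pq\eta^2$ completes the proof of (10).

**Step 4.** (*A technical inequality*). Let $U>1>V>0$, and set $e:=1-1/U\in(0,1)$ and $f:=1/V-1>0$. Then

$$\varphi(U)=Ue^2,\qquad\varphi(V)=Vf^2,\qquad\Gamma(U,V)=V(Ue^2-ef+f^2).$$

Define $g_1:=\big((e^2-f)_+\big)^2$, $g_2:=\max(e,f)^2$ and $g_3:=(Ue^2-Vg_2)_+$. We claim that

$$e-f\le\sqrt{g_1}+\sqrt{Vg_2/U},\tag{11}$$

$$g_1+g_2+g_3\le\tfrac32\,(Ue^2-ef+f^2).\tag{12}$$

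Suppose first that $f\ge e$. Then (11) is trivial and $g_1=0$. If $g_3=0$, then (12) follows from $f^2\le\frac43(e^2-ef+f^2)$. If $g_3>0$, then $\varphi(U)>\varphi(V)=\varphi(1/V)$, so $UV>1$. In this case (12) reads

$$Ue^2-3ef+(1+2V)f^2\ge0,$$

which holds because $4U(1+2V)>12>9$.

Suppose now that $f=\theta e$ with $0<\theta<1$. Then

$$\frac VU=\frac{1-e}{1+f}\ge\frac{1-e}{1+e}\ge(1-e)^2.$$

Thus the right side of (11) is at least $(e^2-f)+e(1-e)=e-f$. Since $g_2+g_3=(1+U-V)e^2$, inequality (12) is equivalent to

$$2\big((e-\theta)_+\big)^2+2(1-V)+3\theta(1-\theta)\le U=\frac1{1-e}.$$

We use $1-V\le f=\theta e$. If $\theta\ge e$, the left side is at most

$$(3+2e)\theta-3\theta^2\le\frac{(3+2e)^2}{12}\le1+e+e^2\le U.$$

If $\theta<e$, it is at most $2e^2+(3-2e)\theta-\theta^2\le3e$, and $3e\le U$ because $e(1-e)\le\frac14$.

**Step 5.** (*Summation over the levels*). Insert (6) into (10) and integrate. This gives

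$$2\int\delta\eta\,dt\le\sum_{i,j}\omega_{ij}\int(F_i+G_j)\,dt+\sum_ix_iW_i+\sum_jy_jW_j',\tag{13}$$

where

$$W_i:=\ell_i\int F_i\,dt+\varphi_+(U_i)\int_{\{d_i\le t<t_0\}}q\,dt$$

and $W_j'$ is defined symmetrically. By (8), (9) and the definition of $F_i,G_j$ on $L_-$,

$$\int F_i\,dt\le\varphi(U_i),\qquad\int G_j\,dt\le\varphi(V_j).\tag{14}$$

We first show that $W_i\le\ell_i\varphi(U_i)$. If $U_i\le1$ or $d_i>t_0$, the second term of $W_i$ vanishes and (14) applies. Otherwise $i\notin S_t$ for all $t\in L_+$, and $\varphi_-(U_i)=0$. Then $F_i\equiv0$, and the second term is at most $\ell_i\varphi(U_i)$. In the same way, $W_j'\le\ell_j'\varphi(V_j)$.

We next show that

$$\int(F_i+G_j)\,dt\le\tfrac32\,\Gamma(U_i,V_j).\tag{15}$$

If $u_iv_j\ge0$, this follows from (14). By symmetry, it remains to treat $U:=U_i>1>V:=V_j$. In view of (8) and (12), it suffices to prove that

$$F_i+G_j\le V\,(g_1\alpha+g_2\beta+g_3\beta_j)\qquad\forall t\in L_+\cup L_-.$$

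There are four cases.

- If $t\in L_-$, the left side is $\beta Vf^2\le Vg_2\beta$.
- If $t\in L_+$ and $i\notin S_t$, the left side is nonpositive by (9).
- If $t\in L_+$, $i\in S_t$ and $j\notin T_t$, then $G_j=0$ and $V\beta_j=\beta$. By (9), $F_i\le\beta Ue^2\le\beta(Vg_2+g_3)$.
- If $t\in L_+$, $i\in S_t$ and $j\in T_t$, then $F_i+G_j=2r(e-f)-\frac{r^2}{\alpha V}-\frac{r^2}{\beta U}$. By (11), this is at most

$$\Big(2r\sqrt{g_1}-\frac{r^2}{\alpha V}\Big)+\Big(2r\sqrt{Vg_2/U}-\frac{r^2}{\beta U}\Big)\le Vg_1\alpha+Vg_2\beta.$$

This proves (15). Now (13) gives $2\int\delta\eta\,dt\le\frac32\mathcal E$, and (7) yields

$$\Pi(z^+)-\Pi(z)\ge\mathcal E/4.$$

**Step 6.** (*Comparison with the relative entropy*). Let $\chi(U):=\log U+1/U-1$. The inequality $s-1\ge\log s$, applied with $s=U$ and $s=UV$, gives $\varphi(U)\ge\chi(U)$ and $\Gamma(U,V)\ge\chi(U)+\chi(V)$. Hence, by (6),

$$\mathcal E\ge a\sum_ix_iU_i\chi(U_i)+b\sum_jy_jV_j\chi(V_j)=a\,\mathrm{KL}(x^+\|x)+b\,\mathrm{KL}(y^+\|y).\qquad\square$$

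### 2.3 Proof of Theorem 2

We first prove (a), following the scheme of [1]. Choose an accumulation point $z^*$ at which $a,b>0$. By Theorem 1, $R_k:=\Pi(z^*)-\Pi(z^k)$ is nonincreasing and tends to $0$. Define $\sigma\ge0$ by

$$\sigma(z)^2:=\sum_ix_i\big((Ay)_i-a\big)^2+\sum_jy_j\big((B^\top x)_j-b\big)^2.$$

Near $z^*$, the numbers $a,b$ are bounded away from zero, and $U_i,V_j\le M$ for some $M\ge1$. We have $s\log s-s+1\ge(s-1)^2/(2M)$ on $[0,M]$. Thus (4) and the Cauchy–Schwarz inequality give constants $K_1,K_2>0$ such that, near $z^*$,

$$\Pi(z^+)-\Pi(z)\ge K_1\sigma(z)^2,\qquad\|z^+-z\|_1\le K_2\sigma(z).\tag{16}$$

The Łojasiewicz inequality [7] states that a real analytic function $H$ satisfies $|H-H(\xi^*)|^\vartheta\le K\|\nabla H\|$ near any given point $\xi^*$, for some $\vartheta\in(0,1)$ and $K>0$. Apply it to $\sum_{i,j}P_{ij}\xi_i^2\zeta_j^2$ on a product of two unit spheres. At $(\sqrt x,\sqrt y)$, the tangential gradient of this function has norm $2\sigma(z)$. Hence

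$$|\Pi(z)-\Pi(z^*)|^\vartheta\le K_3\sigma(z)\tag{17}$$

on a relative neighborhood $O$ of $z^*$, on which we may assume that (16) also holds.

If $z^k\in O$ and $R_k>0$, concavity and (16)–(17) give

$$R_k^{1-\vartheta}-R_{k+1}^{1-\vartheta}\ge(1-\vartheta)R_k^{-\vartheta}(R_k-R_{k+1})\ge K_4\|z^{k+1}-z^k\|_1$$

for a constant $K_4>0$. If $z^k\in O$ and $R_k=0$, then $z^{k+1}=z^k$ by (16).

Choose $k_0$ such that $O$ contains the closed ball around $z^*$ of radius $\|z^{k_0}-z^*\|_1+R_{k_0}^{1-\vartheta}/K_4$. By induction and telescoping, the sequence stays in $O$ from $k_0$ on and has finite length. It therefore converges to $z^*$, which is fixed by continuity.

For (b), suppose that $(Ay^*)_i>x^{*\top}Ay^*$ for some $i$. Then $x_i^{k+1}/x_i^k$ tends to a limit greater than $1$, which is impossible for a bounded positive sequence. The same argument applies to the second player.

We finally prove (c), by the method of [10]. Consider a point with supports $I,J$. On the corresponding face, use the coordinates $(\log x_i)_{i\in I}$ and $(\log y_j)_{j\in J}$, each modulo constants. The differential of the update along the face is

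$$(\xi,\zeta)\mapsto(\xi+M_1\zeta,\ \zeta+M_2\xi),\qquad (M_1)_{ij}=\frac{A_{ij}y_j}{(Ay)_i},\quad (M_2)_{ji}=\frac{B_{ij}x_i}{(B^\top x)_j}.$$

These are positive stochastic matrices, so they strictly decrease $\max-\min$ on nonconstant vectors. The differential along the face is therefore injective. The remaining eigenvalues are the positive numbers $U_i$ for $i\notin I$ and $V_j$ for $j\notin J$. Hence the update, extended to the affine hull of the state space, is a local diffeomorphism at every state.

Suppose that the point is fixed and not pure. On $I\times J$, the matrix $P_{ij}-\Pi(z)$ is nonzero by assumption, and its weighted row and column means vanish. Let $s>0$ be its largest singular value as an integral kernel from $L^2(y)$ to $L^2(x)$, with singular vectors $\xi,\zeta$. These have mean zero, and $(\xi/\sqrt a,\zeta/\sqrt b)$ is an eigenvector of the differential with eigenvalue $1+s/\sqrt{ab}>1$.

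By the center-stable manifold theorem [14, Theorem III.7], such a fixed point has an open neighborhood in which the points that never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all fixed points that are not pure. An orbit converging to such a point eventually stays in one of them. Since preimages of null sets under a local diffeomorphism are null, almost every limit is pure. It is a Nash equilibrium by (b), and it is strict because $P$ has no ties in its rows or columns. $\square$

### 2.4 Proofs of Corollaries 1 and 2

Take $A$ from Lemma 1 and $B=A^\top$. Then (3) holds with $P=hQ$ and $c_j=d_j=1+h\kappa_j$. The diagonal $x=y=\gamma$ is invariant, and on it

$$\Pi=2h\Psi,\qquad a=b\ge\frac1m\min_jA_{jj}>0.$$

Corollary 1 follows from Lemma 1 and Theorems 1 and 2, since (5) is the Nash condition.

In Corollary 2, $Q$ is negative definite, so the limit is the unique maximizer $\gamma^*$ of $\Psi$. Put $s:=(\gamma^{*\top}\Sigma\gamma^*)^{1/2}$. Since $\Sigma_{jj}\le\frac14$, the Cauchy–Schwarz inequality gives $(\Sigma\gamma^*)_j\le s/2$. Using $\frac12\le D_{jj}\le\frac32$ and (5), we obtain

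$$\frac32\gamma_j^*\ge(D\gamma^*)_j\ge\gamma^{*\top}D\gamma^*+\frac\lambda m\Big(s^2-\frac s2\Big)\ge\frac1{2m}-\frac\lambda{16m}.\qquad\square$$

### 2.5 Proof of Theorem 3

We define a family of games with a small parameter. In logarithmic coordinates, the update tends to a piecewise affine map with an explicit cycle.

**Step 1.** (*The game*). For $x\in\mathbb R^7$, let $s_k:=x_1+\dots+x_k$. Set

$$\mu:=(112,136,149,177,232,300,287),\qquad\nu:=(300,44,73,88,115,144,300).$$

For $0<\varepsilon<1$, define

$$\Psi(x):=\sum_{i=1}^7\Big(\varepsilon^{\mu_i}x_i+\frac12\varepsilon^{\nu_i}x_i^2\Big)+\varepsilon^{-60}x_1^2(x_5+x_6)-\frac13\sum_{k=1}^6s_k^3,$$

$$w_i(x):=\partial_i\Psi(x)+\sum_{k=1}^6s_k^2=\varepsilon^{\mu_i}+\varepsilon^{\nu_i}x_i+\varepsilon^{-60}\,\partial_i\big[x_1^2(x_5+x_6)\big]+\sum_{k<i}s_k^2.\tag{18}$$

Let $\widehat w_i$ be the symmetric biaffine function with $\widehat w_i(x,x)=w_i(x)$. A player who chooses action $i$ against mixed strategies $x,y$ receives $\widehat w_i(x,y)$. The coefficients in (18) are nonnegative, so this payoff is at least $\varepsilon^{\mu_i}>0$.

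Let $\widehat\Psi$ be the symmetric triaffine function with diagonal $\Psi$, and let $\mathbf e_i$ denote the vertices of the simplex. The functions

$$3\widehat\Psi(\mathbf e_i,\cdot,\cdot)-3\widehat\Psi(\mathbf e_j,\cdot,\cdot)\qquad\text{and}\qquad\widehat w_i-\widehat w_j$$

are symmetric, biaffine and equal on the diagonal, hence equal. Thus $3\widehat\Psi$ is a potential.

When all players use the same $x$, the algorithm reduces to (1) with $h=1$ and $\Delta_i=w_i-1$. This strategy is quadratic and of potential type, and the update is well posed.

**Step 2.** (*The limiting cycle*). Introduce coordinates $\xi\in\mathbb R^6$ by $x_i/x_7=\varepsilon^{\xi_i}$. The symmetric update becomes

$$\xi_i^+=\xi_i+\log_\varepsilon w_i-\log_\varepsilon w_7.\tag{19}$$

The *order* of a term of (18) is the exponent of $\varepsilon$ obtained by substituting $x_i=\varepsilon^{\xi_i}$ for $i\le6$ and $x_7=1$. Let $o_i$ be the least order of a term of $w_i$. Direct substitution gives the following values.

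| $t$ | $\xi^t$ | $(o_1,\dots,o_7)$ |
|---|---|---|
| 1 | (1, 3, 7, 41, 120, 145) | (61, 2, 2, 2, −58, −58, 2) |
| 2 | (60, 3, 7, 41, 60, 85) | (60, 47, 6, 6, 6, 6, 6) |
| 3 | (114, 44, 7, 41, 60, 85) | (112, 88, 80, 14, 14, 14, 14) |
| 4 | (212, 118, 73, 41, 60, 85) | (112, 136, 146, 129, 82, 82, 82) |
| 5 | (242, 172, 137, 88, 60, 85) | (112, 136, 149, 176, 175, 120, 120) |
| 6 | (234, 188, 166, 144, 115, 85) | (112, 136, 149, 177, 230, 229, 170) |
| 7 | (176, 154, 145, 151, 175, 144) | (112, 136, 149, 177, 232, 288, 287) |

In each row, $\xi_i^t+o_i-o_7=\xi_i^{t+1}$, where $\xi^8:=\xi^1$. Each least order is attained by a single monomial. For $w_i$ at $\xi^t$, this monomial is

- $x_t^2$, if $i>t$;
- $x_i$, if $2\le i\le6$ and $t\in\{i,i+1\}$;
- $x_1x_5$, if $i=1$ and $t\in\{1,2\}$;
- the constant, in all remaining cases.

All other terms have order larger by at least $1$, and hence by at least $1/2$ on a fixed neighborhood of $\xi^t$. We may take all coordinates to be at least $1/2$ there, so that $\log_\varepsilon x_7\to0$ in $C^1$ as $\varepsilon\to0$. Consequently, near $\xi^t$, the map (19) converges in $C^1$ to

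$$\xi\mapsto\xi^{t+1}+(\mathrm{Id}+N_t)(\xi-\xi^t).$$

Row $i$ of $N_t$ is the exponent vector of the leading monomial of $w_i$ minus that of $w_7$. By the list above, each $N_t$ is upper triangular, with

$$(N_t)_{ii}=\begin{cases}-1,&t=i,\\ \phantom{-}1,&t=i+1,\\ \phantom{-}0,&\text{otherwise}.\end{cases}\tag{20}$$

**Step 3.** (*Existence and stability*). By (20), the product $(\mathrm{Id}+N_7)\cdots(\mathrm{Id}+N_1)$ is nilpotent, so it has norm at most $1/4$ in a suitable norm. For small $\varepsilon$, the seventh iterate of (19) is therefore a contraction of a small ball around $\xi^1$ into itself. Its fixed point tends to $\xi^1$ as $\varepsilon\to0$. This gives an attracting orbit of (1) with least period seven.

It remains to perturb the three players independently. Let $\mathrm{Id}+N$ be the differential of (19) at a point of the orbit. Since $\widehat w_i$ is symmetric, the differential of the three-player update sends $(\zeta_1,\zeta_2,\zeta_3)\in(\mathbb R^6)^3$ to the triple with components

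$$\zeta_l+\tfrac12N\sum_{l'\ne l}\zeta_{l'},\qquad l=1,2,3.$$

It acts as $\mathrm{Id}+N$ on the subspace $\zeta_1=\zeta_2=\zeta_3$, and as $\mathrm{Id}-\frac12N$ on the complementary subspace $\zeta_1+\zeta_2+\zeta_3=0$.

By (20), the product of the matrices $\mathrm{Id}-\frac12N_t$ is triangular, with every diagonal entry equal to $\frac32\cdot\frac12=\frac34$. Thus every multiplier of the orbit tends to $0$ or $\frac34$ as $\varepsilon\to0$. For small $\varepsilon$, the orbit is linearly stable in the full state space. It persists under perturbation by the implicit function theorem. $\square$

## 3 Illustrative examples

**Redundant features.** Let $\Phi$ have the columns $(1,0)$, $(1,0)$ and $(0,1)$. All means are equal, so the strategy of [4] gives uniform weights. Corollary 2 with $\lambda=6$ gives $\gamma^*=(\frac27,\frac27,\frac37)$, since $(D+2\Sigma)\gamma^*$ has equal coordinates. Each copy of the duplicated feature is discounted.

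**The entropy function of [4] is not a Lyapunov function in general.** With $\mathbf 1=(1,1,1)^\top$, consider (1) for

$$A=\begin{pmatrix}0&0&2\\1&0&1\\2&0&0\end{pmatrix}+\varepsilon\,(2\,\mathbf 1\mathbf 1^\top-\mathrm{Id}).$$

This positive matrix has the form of Lemma 1, with $hQ=-\rho\rho^\top-\varepsilon\,\mathrm{Id}$ and $\rho=(1,0,-1)^\top$. Its row sums are equal, so all interior orbits converge to the uniform vector $\gamma^*$. At $\gamma=(\frac12-\varepsilon,\frac12,\varepsilon)$, however, the ratios $\gamma_j^+/\gamma_j$ tend to $(0,2,4)$ as $\varepsilon\to0$. Hence $\mathrm{KL}(\gamma^*\|\gamma^+)-\mathrm{KL}(\gamma^*\|\gamma)\to+\infty$.

**The constant in Theorem 1.** Take

$$A=B^\top=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad x=y=(1-s,s).$$

Then $\Pi=-x_2y_2$ and $x^+=y^+=(1,0)$. The potential increases by $s^2$, while the bracket in (4) equals $-2s(1-s)\log(1-s)\sim2s^2$ as $s\to0$. The best constant therefore lies in $[\frac14,\frac12]$. By continuity, the same is true for positive payoffs.

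## 4 Connections with natural selection and learning in games

### 4.1 Evolutionary interpretation and scope

When $A=B$, the potential is the mean fitness, and its growth is the discrete fundamental theorem of natural selection. In a general potential game, such as a prisoner's dilemma, mean fitness can decrease.

The proof of Theorem 1 splits the payoffs into a shared part $C$ and a surplus that goes to only one partner. The surplus produces the integral in (7), which measures how simultaneous adaptations interfere. It also bounds the fitnesses from below through (6), and this limits the interference. Theorem 3 shows that the compensation can fail when individuals interact in triples.

Theorem 2 does not treat orbits with $a_kb_k\to0$, which can occur only when some payoffs vanish. The altruistic–selfish strategy of [15, 16] is quadratic in the weights and is not covered by Corollary 1.

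### 4.2 Related literature

For common interests, growth of mean fitness goes back to Mulholland and Smith [12] and Atkinson, Watterson and Moran [2], among others; see [6] for an account. Convergence of all orbits for symmetric matrices is due to Lyubich, Maistrovskii and Ol'khovskii [9] and to Losert and Akin [8]. Mehta, Panageas and Piliouras [10] proved generic convergence to pure equilibria in coordination games. Theorems 1 and 2 extend these conclusions to two-player potential games.

In continuous time, the terms $c_j,d_i$ cancel from the replicator equation. In discrete time, they change the length of each step in a state-dependent way. Falniowski and Mertikopoulos [5] proved convergence for all step sizes in symmetric $2\times2$ anti-coordination games, and [4] treats the diagonal matrix $Q$ of Example 1.

The standard tool for multiplicative updates is the inequality of Baum and Eagon [3]. Its direct application requires the payoffs to be the partial derivatives of one polynomial with nonnegative coefficients. In that case, applying $s-1\ge\log s$ to each monomial yields (4) with constant $1$. The last example of Section 3 shows that such a polynomial need not exist, even for two players with positive payoffs.

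The closest statement in the literature is that of Palaiopanos, Panageas and Piliouras [13, Theorem 4.1]. It asserts strict monotonicity of the potential off the fixed points in all congestion games, for any number of players, whenever the update factors are positive. The proof applies [3] after identifying the partial derivatives of the expected potential with the expected costs [13, equation (5)]. These agree only up to terms independent of the player's own action, which are the terms $c_j,d_i$ here.

That statement does not hold in full generality. Take four players and two resources, each with cost $15$ for a single user and $96$ otherwise, and use the learning rate $1/100$. If every player chooses the first resource with probability $\frac13$, the update factors are $0.28$ and $0.07$. The probability then alternates between $\frac13$ and $\frac23$. Theorem 1 establishes the assertion of [13] for two players by a different method, and we know of no earlier proof of that case. Theorem 3 shows that, for potential games, even convergence from almost every initial point fails with three players.
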